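\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}

\title{A short existence proof for a mean-field game of market-making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the existence of a classical solution to the HJB--Fokker--Planck system in the market-making game of Baldacci, Bergault, and Possama\"i, where inventories and signals take finitely many values and execution intensities are exponential. We guess the value functions at time $0$, run the whole system forward, and find a correct guess by Brouwer's theorem on a finite-dimensional cube. No compactness in a space of paths is needed. The result holds for every horizon, all positive parameters and every initial distribution, with or without a bound on the quotes, and it yields a Markovian equilibrium.
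\end{abstract}

\section{Introduction}

A market-maker earns a spread on each trade and bears the risk of the inventory she accumulates. In the model of Avellaneda and Stoikov \cite{AS}, analysed by Gu\'eant, Lehalle, and Fernandez-Tapia \cite{GLF}, her clients are summarised by a fixed intensity function. Baldacci, Bergault, and Possama\"i \cite{BBP} replace them with a continuum of market-takers, who optimise their own quotes according to private signals and whose net order flow moves the price. Equilibria are described by two Hamilton--Jacobi--Bellman (HJB) equations and a Fokker--Planck equation, together called the master equation. The main theorem \cite[Theorem 4.3]{BBP} asserts that this system has a classical solution.\footnote{All our references to \cite{BBP} are to the arXiv version of March 2022.}

\medskip
The proof in \cite{BBP} follows the usual scheme for finite-state mean-field games in continuous time. One freezes a flow of distributions, solves the HJB equations backward, and then solves the Fokker--Planck equation forward. One checks that both operations are continuous, finds an invariant compact set of flows with the Arzel\`a--Ascoli theorem, and applies Schauder's theorem. Concise versions of this argument, for interactions through the states only, are due to Gomes, Mohr, and Souza \cite[Proposition 4]{GMS} and Gu\'eant \cite[Theorem 1]{Gueant}. Cecchin and Fischer \cite{CF} use a set-valued fixed point on flows, and Carmona and Wang \cite{CW} treat interactions through the controls by probabilistic methods. In discrete time the space of flows is finite-dimensional, so that Brouwer's theorem suffices, see Gomes, Mohr, and Souza \cite[Theorem 5]{GMSd}.

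\medskip
Our goal is to prove the theorem of \cite{BBP} with one Cauchy problem and one finite-dimensional fixed point. We stack the two value functions into a vector $U$, guess $U(0)=\xi$, and integrate all the equations forward. Let $R(T)$ be the transition matrix over $[0,T]$ produced by the resulting quotes. Then
\[
\Psi(\xi):=\xi-R(T)U(T)
\]
is the expected profit that these quotes actually earn. If quotes are bounded, so is this profit, however poor the guess. Hence $\Psi$ has a fixed point, at which $U(T)=0$ because $R(T)$ is invertible. This dispenses with the space of flows, the two solution operators and their continuity, and the theorems of Arzel\`a--Ascoli and Schauder.

\medskip
The proof in \cite{BBP} also relies on bounded quotes, although the master equation is displayed there with the unconstrained maximisers. To obtain the theorem under both readings, we add a short estimate showing that a large enough bound is never active. The only non-elementary tools in the existence proof are Brouwer's theorem and the Cauchy--Lipschitz theorem, with continuous dependence on the initial value.

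\medskip
The ingredients have a history. Shooting and fixed-point theorems are classical tools for boundary value problems, see Hartman \cite[Chapter XII]{Hartman}, and so is the use of fundamental matrices for systems $\dot x=A(t,x)x+f(t,x)$, see Opial \cite{Opial}. In mean-field games, shooting is a known numerical method, see Dayan{\i}kl{\i} and Lauri\`ere \cite{DL} and, on graphs, Feng, Xiang, and Zhou \cite{FXZ}. The closest work we know is that of Averboukh \cite{Averboukh}, who characterises the solutions of a finite-state game by the equality between the initial value and the payoff actually earned. His existence proof, however, uses a set-valued fixed point on relaxed controls. Our contribution is to obtain existence from such an equality, as a fixed-point equation for the initial value alone. The estimate on the quotes adapts the standard energy identity of mean-field games; for a priori estimates of this kind in games of controls, see Kobeissi \cite{Kobeissi} and Graber and Rosengartner \cite{GR}. The verification argument is the usual one, as in \cite{BBP}, and is included for completeness.

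\medskip
Section \ref{sec:model} recalls the game, and Section \ref{sec:markov} states the master equation and the results. The existence proof is in Appendix \ref{app:existence}, and the verification in Appendix \ref{app:verif}.

\medskip
\noindent{\bf Notations:} We write $\llbracket a,b\rrbracket$ for the set of integers in $[a,b]$. On a finite set, functions are column vectors and measures are row vectors, so that $pv=\sum_xp(x)v(x)$. We set $\|v\|:=\max_x|v(x)|$, and inequalities between vectors hold entrywise. A \emph{generator} is a square matrix with non-negative off-diagonal entries and zero row sums. A \emph{stochastic} matrix $R$ has non-negative entries and unit row sums, so that $\|Rv\|\le\|v\|$. A dot denotes a time derivative.

\section{The mean-field problem}\label{sec:model}

\subsection{Framework}

The model is that of \cite[Sections 3 and 4]{BBP}, in a notation that treats both agents at once. Fix positive constants $T,\sigma,\kappa,\phi,\gamma,A,A^m,k,k^m,\bar\lambda^+,\bar\lambda^-$ and positive integers $\tilde q,\tilde q^m,\tilde b$, which we call the \emph{parameters}. Let
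\[
\Qc:=\llbracket-\tilde q,\tilde q\rrbracket,\quad
\Qc^m:=\llbracket-\tilde q^m,\tilde q^m\rrbracket,\quad
\Bc:=\llbracket-\tilde b,\tilde b\rrbracket,\quad
E^m:=\Qc^m\times\Bc,\quad E:=\Qc\sqcup E^m.
\]
The state of the market-maker is her inventory $q\in\Qc$. The state of a market-taker is the pair $(y,z)\in E^m$ of his inventory and his signal, and has an arbitrary initial law $P_0$. Measures on $E^m$ are extended by zero to $E$. The signal has generator $K$, given by $Kv:=0$ on $\Qc$ and
\[
Kv(y,z):=\bar\lambda^+\mathbf 1_{\{z<\tilde b\}}\big(v(y,z+1)-v(y,z)\big)+\bar\lambda^-\mathbf 1_{\{z>-\tilde b\}}\big(v(y,z-1)-v(y,z)\big).
\]

The index $j\in\{b,a\}$ stands for the bid or the ask. A trade at the bid raises the inventory by one, and a trade at the ask lowers it by one. If a trade on side $j$ from $x\in E$ respects the inventory limits, we set $\chi^j(x):=1$ and call $x^j$ the new state. Otherwise this side is \emph{blocked}, and we set $\chi^j(x):=0$ and $x^j:=x$. The intensity functions are
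\[
\Lambda^m(d):=A^m\mathrm e^{-k^md/\sigma},\qquad \Lambda(\mu,d):=A\mathrm e^{-k(\mu+d)/\sigma},\qquad(\mu,d)\in\R^2.
\]

Suppose that the market-takers have distribution $p$ and quote $\delta^j(x)$ in state $x$. They affect the market through their average quotes and their net order flow
\begin{equation}\label{eq:aggregates}
\mu^j:=\sum_{x\in E^m}p(x)\delta^j(x),\qquad
\ell:=\sum_{x\in E^m}p(x)\Big(\chi^b(x)\Lambda^m\big(\delta^b(x)\big)-\chi^a(x)\Lambda^m\big(\delta^a(x)\big)\Big).
\end{equation}
Given these aggregates, an agent in state $x$ who quotes $d$ on side $j$ trades at rate $\lambda^j(x,d)$, where for $x\in E^m$ and $q\in\Qc$
\[
\lambda^j(x,d):=\chi^j(x)\Lambda^m(d),\qquad
\lambda^b(q,d):=\chi^b(q)\Lambda(\mu^a,d),\qquad
\lambda^a(q,d):=\chi^a(q)\Lambda(\mu^b,d).
\]
Holding a position brings the running reward
\[
c(q):=\kappa q\ell-\phi\sigma^2q^2,\qquad c(y,z):=\kappa y\ell+zy-\gamma\sigma^2y^2.
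\]

\subsection{Optimisation problems and equilibria}

Fix $\delta_\infty\in(0,+\infty]$. An admissible control is a bounded predictable process $(d^b,d^a)$ with $|d^j|\le\delta_\infty$. Given bounded measurable aggregates $(\mu^b_t,\mu^a_t,\ell_t)_{t\in[0,T]}$, the state $X$ of either agent jumps to $(X_{t-})^j$ with intensity $\lambda^j_t(X_{t-},d^j_t)$, and the signal, if any, moves according to $K$. These jumps are never simultaneous. The agent maximises
\begin{equation}\label{eq:payoff}
\E\bigg[\int_0^T\Big(c_t(X_t)+\sum_jd^j_t\,\lambda^j_t(X_{t-},d^j_t)\Big)\dd t\bigg].
\end{equation}

\begin{definition}\label{def:eq}
A Markovian equilibrium consists of admissible feedback quotes $\delta^j_t(x)$, $(t,x)\in[0,T]\times E$, and a flow $p$ of probabilities on $E^m$ such that, for the associated aggregates \eqref{eq:aggregates}
\begin{itemize}
\item[$(i)$] the control $d^j_t=\delta^j_t(X_{t-})$ is optimal, both for the market-maker and for a market-taker;
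\item[$(ii)$] under this control, the state of a market-taker with initial law $P_0$ has law $p(t)$ at each time $t$.
\end{itemize}
\end{definition}

Such a pair is an equilibrium in the sense of \cite[Definition 4.1]{BBP}, which only requires optimality among Markovian controls.

\section{A Markovian solution of the game}\label{sec:markov}

\subsection{The master equation}

We gather the two value functions into $U(t)\in\R^E$, equal to the market-maker's $W(t,\cdot)$ on $\Qc$ and to the market-taker's $W^m(t,\cdot,\cdot)$ on $E^m$. Let $k_x:=k$ on $\Qc$ and $k_x:=k^m$ on $E^m$. Let $\pi$ be the projection onto $[-\delta_\infty,\delta_\infty]$, which is the identity if $\delta_\infty=+\infty$. For $\alpha>0$ and $w\in\R$, the function $d\longmapsto\mathrm e^{-\alpha d}(d-w)$ increases up to $w+1/\alpha$ and decreases afterwards. Therefore
\begin{equation}\label{eq:quotes}
\delta^j(x):=\pi\Big(\frac{\sigma}{k_x}+U(x)-U(x^j)\Big)
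\quad\text{maximises}\quad d\longmapsto\lambda^j(x,d)\big(d+U(x^j)-U(x)\big)
\end{equation}
over the real numbers $d$ with $|d|\le\delta_\infty$.

\medskip
For any $U\in\R^E$ and any real row vector $p$, insert these quotes into \eqref{eq:aggregates}. This determines $c=c(U,p)$, as well as a generator $G=G(U,p)$ and a spread income $g=g(U,p)$, through
\begin{equation}\label{eq:G}
Gv(x):=Kv(x)+\sum_j\lambda^j\big(x,\delta^j(x)\big)\big(v(x^j)-v(x)\big),\qquad
g(x):=\sum_j\delta^j(x)\lambda^j\big(x,\delta^j(x)\big).
\end{equation}
The maps $G$, $g$ and $c$ are locally Lipschitz-continuous in $(U,p)$, and $G$ has no transition between $\Qc$ and $E^m$. The master equation is
\begin{equation}\label{eq:master}
\left\{\begin{aligned}
&\dot U+G(U,p)U+g(U,p)+c(U,p)=0,&&U(T)=0,\\
&\dot p=p\,G(U,p),&&p(0)=P_0.
\end{aligned}\right.
\end{equation}
The first line is the HJB equation of the market-maker on $\Qc$, and that of the market-taker on $E^m$. The second line is the Fokker--Planck equation. For $\delta_\infty=+\infty$ this is the system displayed in \cite[(4.6)--(4.7)]{BBP}, and for $\delta_\infty<+\infty$ it is the version with bounded controls used in the proof there.

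\begin{remark}\label{rem:conventions}
Three details arise in this identification.
\begin{itemize}
\item[$(i)$] We correct evident misprints in {\rm\cite[(4.6)]{BBP}}. The quotes are read as in {\rm\cite[(4.8)]{BBP}}, and the inflow term containing $\bar\lambda^-$ has the sign it has in {\rm\cite[(4.5)]{BBP}}, which conserves mass.
\item[$(ii)$] A quote on a blocked side is never executed, but it enters $\mu^j$, and the formulas of {\rm\cite{BBP}} leave it undefined. Here it equals $\pi(\sigma/k^m)$. Replacing $\sigma/k^m$ on blocked sides by any locally Lipschitz function of $W^m$ would only change the constants $C_3$ and $C_4$ in the proof.
\item[$(iii)$] In {\rm\cite[Section 3.3]{BBP}}, the net order flow is printed with $\chi^b$ and $\chi^a$ exchanged. With the quotes \eqref{eq:quotes}, our statements and proofs hold for that definition of $\ell$ as well.
\end{itemize}
\end{remark}

\subsection{Main results}

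We begin with the existence theorem \cite[Theorem 4.3]{BBP}, which we prove in Appendix \ref{app:existence}.

\begin{theorem}\label{thm:existence}
For all parameters, every initial law $P_0$ and every $\delta_\infty\in(0,+\infty]$, the master equation \eqref{eq:master} has a solution $(W,W^m,p)$ which is $C^1$ in time on $[0,T]$, hence bounded, and such that each $p(t)$ is a probability on $E^m$.

Moreover, there is $\delta_0<+\infty$, depending only on the parameters, such that for $\delta_\infty\ge\delta_0$ the projection in \eqref{eq:quotes} is inactive along every solution.
\end{theorem}

The next two statements correspond to \cite[Theorem 4.4 and Corollary 4.5]{BBP} and lead back to the game. They hold for every $\delta_\infty\in(0,+\infty]$, and are proved in Appendix \ref{app:verif}.

\begin{theorem}\label{thm:verif}
Let $p$ be a continuous flow of probabilities on $E^m$, and let $U$ be a $C^1$ solution to the first line of \eqref{eq:master}. For the aggregates given by \eqref{eq:aggregates} and \eqref{eq:quotes}, the supremum of \eqref{eq:payoff} from the initial state $x\in E$ is $U(0,x)$, and the feedback \eqref{eq:quotes} attains it.
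\end{theorem}

\begin{corollary}\label{cor:eq}
For any solution given by Theorem {\rm\ref{thm:existence}}, the quotes \eqref{eq:quotes} and the flow $p$ form a Markovian equilibrium.
\end{corollary}

\section{Conclusion}

We have solved the master equation of \cite{BBP} by finding an initial value equal to the profit it generates. The shooting argument uses little of the model: $G$ is a generator, and $G$ and $g+c$ are locally Lipschitz-continuous, and uniformly bounded when $p$ is a probability. The specific form of the intensities and rewards then allows us to remove the bound on the quotes. We do not address the uniqueness of the equilibrium, which is left open in \cite{BBP}.

\appendix

\section{Proof of Theorem \ref{thm:existence}}\label{app:existence}

Step 1 recalls a fact on linear equations, Step 2 proves existence for bounded quotes, and Step 3 removes the bound.

\medskip
\textit{Step 1: transition matrices}

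\medskip
Let $t\longmapsto G_t$ be a continuous family of generators, and let $R(s,t)$, $s\le t$, solve $\partial_tR(s,t)=R(s,t)G_t$ with $R(s,s)=I$. As a fundamental matrix, $R(s,t)$ is \emph{invertible}. It is also \emph{stochastic}. Indeed, its row sums are constant in $t$, and $\mathrm e^{\theta(t-s)}R(s,t)$ solves the linear equation with matrix $G_t+\theta I$, whose Picard iterates are non-negative for large $\theta$. For any $C^1$ function $U$ on $[0,T]$, the product rule gives
\begin{equation}\label{eq:duhamel}
U(s)-R(s,T)U(T)=-\int_s^TR(s,t)\big(\dot U(t)+G_tU(t)\big)\dd t.
\end{equation}

\medskip
\textit{Step 2: shooting}

\medskip
Let $\delta_\infty<+\infty$. Since the quotes are bounded, there is $M>0$ such that $\|Gv\|\le M\|v\|$ and $\|g+c\|\le M$ for all $U,v\in\R^E$ and every probability $p$. For $\xi\in\R^E$, consider the forward Cauchy problem
\[
\dot U=-GU-g-c,\qquad\dot R=RG,\qquad U(0)=\xi,\qquad R(0)=I,
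\]
where $G$, $g$ and $c$ are evaluated at $(U,p)$ with $p:=P_0R$. The vector field is locally Lipschitz-continuous. As long as the solution exists, $R$ is stochastic by Step 1, so that $p$ is a probability on $E^m$ and $\|\dot U\|\le M(1+\|U\|)$. Hence the solution exists on $[0,T]$ and depends continuously on $\xi$. By \eqref{eq:duhamel}, the continuous map
\[
\Psi(\xi):=\xi-R(T)U(T)=\int_0^TR(t)(g_t+c_t)\,\dd t
\]
takes its values in the cube $[-MT,MT]^E$. By Brouwer's theorem, a continuous map from a cube to itself has a fixed point. At a fixed point of $\Psi$ we have $R(T)U(T)=0$, and thus $U(T)=0$ because $R(T)$ is invertible. Since $\dot p=pG$ and $p(0)=P_0$, the pair $(U,p)$ is a $C^1$ solution to \eqref{eq:master}.

\medskip
\textit{Step 3: removing the bound on the quotes}

\medskip
Let $(U,p)$ solve \eqref{eq:master} for some $\delta_\infty\in(0,+\infty]$. Let $R(s,t)$ be the transition matrices of $G_t:=G(U(t),p(t))$, so that $p(t)=P_0R(0,t)$, and set $J:=\int_0^T\|c_t\|\dd t<+\infty$. The constants $C_0,\dots,C_4$ below depend only on the parameters, and not on $\delta_\infty$.

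\medskip
Let $G^0_t$ be the generator in \eqref{eq:G} with the same aggregates but with the rates $\lambda^j_t(x,0)$. Comparing the optimal quote in \eqref{eq:quotes} with $d=0$ gives $GU+g\ge G^0U$, that is $-(\dot U+G^0U)\ge c$. Applying \eqref{eq:duhamel} to $G^0$ for the lower bound and to $G$ for the upper bound, we get
\begin{equation}\label{eq:sandwich}
-J\le U(s)\le J+\int_s^TR(s,t)g_t\,\dd t,\qquad s\in[0,T].
\end{equation}
Taking $s=0$ and multiplying by $P_0$ shows that $\int_0^Tp(t)g_t\,\dd t\ge-2J$.

\medskip
Let $n:=\sum_{j}\sum_{x\in E^m}p(x)\chi^j(x)\Lambda^m(\delta^j(x))$ be the total trading rate of the market-takers. Since $|\ell|\le n$, we have $\|c\|\le C_0(1+n)$ for some $C_0>0$.\footnote{For the variant in Remark \ref{rem:conventions}$(iii)$, use $|\ell|\le A^m+n$, which holds because blocked quotes are positive.} Consequently
\begin{align*}
J\le\int_0^T\big(3\|c_t\|+p(t)g_t\big)\dd t
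&\le3C_0T+\int_0^T\sum_j\sum_{x\in E^m}p(t,x)\chi^j(x)\big(3C_0+\delta^j_t(x)\big)\Lambda^m\big(\delta^j_t(x)\big)\dd t\\
&\le3C_0T+2T\max_{d\in\R}\,(3C_0+d)\Lambda^m(d)=:C_1.
\end{align*}

As $R(s,t)$ does not connect $E^m$ and $\Qc$, we can read \eqref{eq:sandwich} on each set in turn. On $E^m$ it gives
\[
|W^m|\le C_1+2T\max_{d\in\R}\,d\,\Lambda^m(d)=:C_2.
\]
The market-takers' quotes are therefore bounded by $C_3:=\sigma/k^m+2C_2$, before and after projection, and so are their averages $\mu^j$. On $\Qc$, \eqref{eq:sandwich} then gives
\[
|W|\le C_1+2T\max_{d\in\R}\,d\,\Lambda(-C_3,d)=:C_4.
\]
Thus the argument of $\pi$ in \eqref{eq:quotes} is always bounded by $\delta_0:=\max\{C_3,\sigma/k+2C_4\}$, and the projection is inactive when $\delta_\infty\ge\delta_0$. In particular, the solution built in Step 2 for $\delta_\infty=\delta_0$ also solves \eqref{eq:master} for $\delta_\infty=+\infty$. \qed

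\section{Proof of Theorem \ref{thm:verif} and Corollary \ref{cor:eq}}\label{app:verif}

\textit{Step 1: optimality}

\medskip
Let either agent start from $x\in E$ and use an admissible control $(d^b,d^a)$. The intensities and $U$ are bounded, so the compensated jumps of $U(t,X_t)$ form a martingale. As $U(T)=0$,
\[
0=U(0,x)+\E\bigg[\int_0^T\Big((\dot U+KU)(t,X_t)+\sum_j\lambda^j_t(X_t,d^j_t)\big(U(t,(X_t)^j)-U(t,X_t)\big)\Big)\dd t\bigg].
\]
By \eqref{eq:quotes} and the first line of \eqref{eq:master}, the integrand is at most $-c_t(X_t)-\sum_jd^j_t\lambda^j_t(X_t,d^j_t)$. Equality holds for almost every $t$ under the feedback \eqref{eq:quotes}, which is admissible. Hence \eqref{eq:payoff} is at most $U(0,x)$, with equality for this feedback, which proves Theorem \ref{thm:verif}. The same computation applies to a random initial state, with $\E[U(0,X_0)]$ in place of $U(0,x)$.

\medskip
\textit{Step 2: consistency}

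\medskip
Now let $(U,p)$ solve \eqref{eq:master}. Step 1 gives item $(i)$ of Definition \ref{def:eq}. Let $\rho(t)$ be the law of the state of a market-taker who starts from $P_0$ and uses the feedback \eqref{eq:quotes}. Compensating the jumps of $\mathbf 1_{\{X_t=x\}}$ for each $x$ gives $\rho(t)=P_0+\int_0^t\rho(s)G(U(s),p(s))\dd s$. This linear equation for $\rho$ has a unique solution, and $p$ is one. Hence $\rho=p$, which is item $(ii)$. \qed

\end{document}
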